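# The Optimal Number of False Positives in Differentially Private Hierarchical Origin/Destination Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private origin/destination (O/D) table that is accurate for large areas has to place small flows somewhere, and some of them land on pairs that nobody travels. Boninsegna and Silvestri reduce these false positives with a heuristic inside their TopDown algorithm `InfTDA`. We determine how far they can be reduced.

Consider a binary hierarchy of depth $T$, one trip per user, and at most $s_\ell$ non-zero counts at level $\ell$. Under $\rho$-zCDP with maximum error $\alpha$, the optimal worst-case number of false positives is
$$\Theta\left(1+\frac{1}{\alpha\sqrt\rho}\sum_{\ell=0}^{T}\frac{s_\ell}{\sqrt{T-\ell+\log(\alpha\sqrt\rho)}}\right).$$
The lower bound holds for all mechanisms when $\alpha$ is at least a large constant times $\sqrt{T/\rho}$ and $\rho\log(\alpha\sqrt\rho)\le1$. In this regime, the upper bound holds whenever error $\alpha/6$ is attainable with half the budget. Under analogous conditions we obtain tight bounds for every fixed branching factor, for errors that grow with the level, and for pure and approximate differential privacy. We also show that, for constant branching factor, `InfTDA` outputs $\Omega(\min\{T,\sqrt{T/\rho}\})$ false positives on a table with a single large flow, however its optimizer breaks ties.

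## 1 Introduction

Boninsegna and Silvestri [1] study the private release of trips between areas that form a geographic hierarchy. They arrange the flows in a tree whose leaves are the finest O/D pairs, and they ask for a table of non-negative integers with three properties:

1. (*Privacy*) The table is differentially private.
2. (*Hierarchical accuracy*) The error at level $\ell$ is at most $\alpha_\ell$, with smaller errors at coarser levels.
3. (*Few false positives*) Few pairs with true flow zero receive a positive flow.

Their algorithm `InfTDA` adds discrete Gaussian noise level by level and restores consistency by minimizing the Chebyshev distance. They prove the first two properties. For the third, they choose heuristically among the many minimizers and evaluate that choice by experiment. This paper gives matching lower and upper bounds for the third property.

**Why false positives are forced.** A flat histogram can avoid false positives by suppressing small counts. A hierarchical table cannot, because many small flows add up to a large count that must be reported. The mechanism has to assign this mass to some leaves, and privacy prevents it from knowing which leaves are right.

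**Why clustering matters.** A flow alone in a large empty area has many possible locations, so it can be fairly large and still be hidden. A flow with non-empty neighbors has few. The answer therefore depends on the number of non-zero counts at every level.

### 1.1 Our Results

Throughout, the tree has fixed branching factor $b$ and depth $T$, and each user contributes one trip. The main results are the following.

1. A lower bound on the false positives of every private and accurate mechanism (Theorem 2). It requires a small privacy budget, an error at least of the order needed for a flat histogram, and, for approximate privacy, a small $\delta$.
2. A mechanism, `Sparsify`, that matches this bound up to a constant factor (Theorem 3). It wraps any accurate mechanism, at the price of a factor 6 in error and a factor 2 in budget.
3. Two limits of the approach in [1], for small budgets. For constant $b$, no tie-breaking rule prevents the false discovery rate of `InfTDA` from tending to 100% on a single large flow as $T$ grows (Theorem 4). For $b=2$, every post-processing of its noisy counts loses a factor $\Omega(\sqrt T)$ on some tables (Proposition 1).

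**Theorem 1 (Informal version, binary tree).** *Suppose that error $\alpha/6$ is attainable with half the budget, and that condition (Z) or (D) of Section 3 holds. For tables with at most $s_\ell$ non-zero counts at level $\ell$, the optimal number of false positives at error $\alpha$ is $\Theta(1+\Phi)$, where*
$$\Phi=\frac{1}{\alpha\sqrt\rho}\sum_{\ell=0}^{T}\frac{s_\ell}{\sqrt{T-\ell+\log(\alpha\sqrt\rho)}}\ \ (\rho\text{-zCDP}),\qquad \Phi=\frac1{\varepsilon\alpha}\sum_{\ell\,\ge\, T-\log(1/\delta)}s_\ell\ \ ((\varepsilon,\delta)\text{-DP}).$$

Under pure privacy, then, the optimum is essentially the number of non-empty nodes divided by $\varepsilon\alpha$. The table gives the order of $\Phi$ for two patterns with the same number $s_T=2^{T/2}$ of flows, assuming $\log(\alpha\sqrt\rho)\le T$.

| Pattern | $\rho$-zCDP | $\varepsilon$-DP |
|---|---|---|
| Scattered: $s_\ell=\min\{2^\ell,2^{T/2}\}$ | $s_T\sqrt T/(\alpha\sqrt\rho)$ | $s_TT/(\varepsilon\alpha)$ |
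| Clustered: $s_\ell=\max\{1,2^{\ell-T/2}\}$ | $s_T\big/\big(\alpha\sqrt{\rho\log(\alpha\sqrt\rho)}\big)$ | $s_T/(\varepsilon\alpha)$ |

The constants are not optimized. `Sparsify` may merge small flows, and we bound its false negatives only through the error guarantee.

### 1.2 Previous Work

**Hierarchical counts.** `InfTDA` [1, 2] builds on the Census TopDown algorithm [3]. Ghazi et al. [4] give tight bounds on the per-node error of tree counts. Lebeda, Pagh and Sejer [5] give a consistent release that is optimal among Gaussian factorization mechanisms on complete trees. Abowd et al. [6] show that non-negativity has a cost in accuracy. We know of no earlier bound that relates hierarchical accuracy to the number of false positives.

**Sparse histograms.** Stability-based histograms [7, 8] and partition selection [9] have no false positives, but they discard the mass of small cells. Balcer and Vadhan [10] prove lower bounds on the per-query error of histograms with sparse output. Our lower bound also hides counts at random locations, in the spirit of packing arguments [11]. It does so at all scales at once, and it must handle mechanisms that put all the mass on the few cells they are sure of.

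**Heavy nodes in trees.** PrivTree [12], Lumberjack [13] and BetweenCut [14] find the nodes whose count exceeds a threshold. The closest work is by Lebeda and Wu [15], who obtain the optimal pure-DP margin by top-down pruning followed by an exponential mechanism over subtrees. Our candidate selection has the same two-stage outline. However, a common threshold for all leaves is not enough here. Combined with our Section 5.4, it gives the "scattered" row of the table even on clustered data.

**Other tools.** We use the exponential mechanism [16] with a tree-size penalty, as in tree-structured model selection [17]. One of our tests has quartic tails; tails lighter than Gaussian were used for other purposes in [18, 19]. Merging consecutive leaves while preserving interval counts is a standard device in data summarization [20].

### 1.3 Structure of the Paper

Section 2 recalls the tools, and Section 3 defines the cost of a sparsity pattern. Section 4 proves the lower bound. Section 5 presents `Sparsify`. Section 6 treats `InfTDA`. Two divergence calculations are in the appendix.

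## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Implicit constants are absolute unless stated otherwise.

### 2.1 Non-Negative Hierarchical Tree

Fix a complete tree with branching factor $b\ge2$ and depth $T\ge1$, such as the destination tree of [1] for a regular hierarchy. Let $V_\ell$ be its set of nodes at level $\ell$. Number the $N=b^T$ leaves from left to right, starting at 0, so that each node is an interval of leaves. Put $H=\lceil\log N\rceil$.

A *table* is a vector $x\in\mathbb N_0^N$ with public total $n\ge1$. We write $x(U)=\sum_{u\in U}x_u$ and $S(x)=\{u:x_u>0\}$. A release mechanism maps each table to a random table with the same total. The number of *false positives* of an output $y$ is
$$\mathrm{FP}(y,x)=|S(y)\setminus S(x)|.$$
It also bounds the number of false positives at any coarser level.

An *error profile* is a sequence $\boldsymbol\alpha=(\alpha_1\le\dots\le\alpha_T)$. Two tables with the same total are *$\boldsymbol\alpha$-close* if $|x(v)-y(v)|\le\alpha_\ell$ for all $\ell\ge1$ and $v\in V_\ell$.

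### 2.2 Differential Privacy

Two tables are neighbors if one is obtained from the other by moving one user. Let $P,Q$ be the output distributions on neighboring tables. A mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon Q(E)+\delta$ for all such pairs and all events $E$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\lambda(P\|Q)\le\lambda\rho$ for all such pairs and all $\lambda>1$. Besides composition and post-processing, we use these standard facts.

- **Conversion [21].** If $D_\lambda(P\|Q)\le\lambda\rho$ for all $\lambda>1$, then $P(E)\le e^{\rho+2\sqrt{\rho\ln(1/\delta)}}Q(E)+\delta$ for all $\delta\in(0,1)$.
- **Groups [21].** For tables that differ by moving $\gamma$ users, $\rho$-zCDP gives the parameter $\gamma^2\rho$. Iterating the definition of $(\varepsilon,\delta)$-DP gives $(\gamma\varepsilon,\gamma e^{\gamma\varepsilon}\delta)$.
- **Discrete Gaussian [22].** Shifting a vector of independent $\mathcal N_{\mathbb Z}(0,\sigma^2)$ variables by an integer vector $v$ gives $D_\lambda\le\lambda\|v\|_2^2/(2\sigma^2)$.
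- **Stability histogram [7, 8].** Adding $\mathrm{Lap}(2/\varepsilon)$ to each positive count of a histogram, and reporting the bins that reach $1+2\ln(2/\delta)/\varepsilon$, is $(\varepsilon,\delta)$-DP.

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $P,Q$ have the same finite support and put $\Lambda=\ln(P/Q)$. For $\lambda>1$,*
$$D_\lambda(P\|Q)\le\min\Big\{\max|\Lambda|,\ \tfrac\lambda2\,\mathbb E_Q\big[\Lambda^2e^{\lambda|\Lambda|}\big]\Big\}.$$

## 3 Sparsity Structure of O/D Data

**Sparsity profiles.** A *sparsity profile* is an integer sequence $\mathbf s=(s_0,\dots,s_T)$ with $s_0=1$ and $s_{\ell-1}\le s_\ell\le bs_{\ell-1}$. A table is *$\mathbf s$-sparse* if it has at most $s_\ell$ non-empty nodes at each level $\ell$.

**Definition 1.** A mechanism is *$(\boldsymbol\alpha,F)$-faithful on $\mathbf s$* if, for every $\mathbf s$-sparse table $x$ of any total, with probability at least $2/3$ its output is $\boldsymbol\alpha$-close to $x$ and has at most $F$ false positives.

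**The cost of a profile.** A *$k$-interval* is a dyadic interval $[i2^k,(i+1)2^k)$. For $0\le k\le H$ put
$$m_k=\min_{0\le\ell\le T}\ s_\ell\max\{1,\,b^{T-\ell}2^{-k}\}.$$
This sequence is non-increasing, with $m_0=s_T$ and $m_H=1$. For $b=2$ we have $m_k=s_{T-k}$. An interval of length $L$ meets at most $L2^{-k}+2$ of the $k$-intervals. Hence the number $N_k$ of non-empty $k$-intervals of an $\mathbf s$-sparse table satisfies
$$N_k\le3m_k.\tag{1}$$

For an error $w$, define the weights
$$\omega_k=\frac1{\sqrt{\rho(k+a)}}\ \text{ with }a=\log(w\sqrt\rho)\quad(\rho\text{-zCDP}),\qquad \omega_k=\frac{\mathbb 1\{k\le\log(1/\delta)\}}{\varepsilon}\quad((\varepsilon,\delta)\text{-DP}),$$
where $\log(1/0)=\infty$. The quantities that govern false positives are
$$\Phi(w)=\frac1w\sum_{k=0}^Hm_k\omega_k,\qquad F^*(\mathbf s,\boldsymbol\alpha)=\min_{1\le\ell\le T}\big(s_{\ell-1}+\Phi(\alpha_\ell)\big).$$
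If all $\alpha_\ell$ equal $\alpha$, then $F^*=1+\Phi(\alpha)$.

**Parameter regime.** Let $C_0$ be a sufficiently large absolute constant. The lower bound uses one of two conditions.

- **(Z)** For $\rho$-zCDP: $\alpha_1\ge C_0\sqrt{H/\rho}$ and $\rho\log(\alpha_T\sqrt\rho)\le1$.
- **(D)** For $(\varepsilon,\delta)$-DP: $\varepsilon\le1$, $0\le\delta\le\min\{1/2,\alpha_T^{-2}\}$, and $\alpha_1\ge C_0\min\{H,\log(1/\delta)\}/\varepsilon$.

Let $\Gamma(k)=\omega_0+\dots+\omega_k$. For $a\ge1$ we have $\sum_{j=0}^k(j+a)^{-1/2}\le2(\sqrt{k+a}-\sqrt{a-1})$. In the two settings, respectively,
$$\Gamma(k)\le\frac{2(k+1)}{\sqrt{\rho(k+a)}},\qquad\Gamma(k)\le\frac{1+\min\{k,\log(1/\delta)\}}\varepsilon.\tag{2}$$
Under (Z) or (D), every $w\ge\alpha_1$ therefore satisfies
$$\Gamma(H)\le w\qquad\text{and}\qquad\Phi(w)\le s_T\Gamma(H)/w\le s_T.\tag{3}$$

## 4 The Lower Bound

**Theorem 2 (Lower bound).** *Assume (Z) or (D). Every mechanism that has the corresponding privacy guarantee and is $(\boldsymbol\alpha,F)$-faithful on $\mathbf s$ satisfies $F+1=\Omega(F^*(\mathbf s,\boldsymbol\alpha))$.*

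We first show that flows hidden in disjoint regions force false positives. We then pack regions of many sizes into one $\mathbf s$-sparse table.

### 4.1 Hidden Flows

Let $R_1,\dots,R_I$ be disjoint sets of at least two leaves each. Let $\gamma_1,\dots,\gamma_I$ be positive integers with sum $n$. For $\mathbf u\in\prod_iR_i$, the table $x^{\mathbf u}$ has $\gamma_i$ users at leaf $u_i$.

**Lemma 2.** *Fix a level $\ell$, a number $w>0$ and a mechanism $\mathcal M$. Suppose that:*

1. *$x^{\mathbf u}(v)\le2w$ for all $\mathbf u$ and all $v\in V_\ell$.*
2. *If $\mathbf u,\mathbf u'$ differ only in coordinate $i$, then for every event $E$,*
$$\Pr[\mathcal M(x^{\mathbf u})\in E]\le|R_i|\Pr[\mathcal M(x^{\mathbf u'})\in E]+\frac{\gamma_i}{9w}.$$
3. *On every $x^{\mathbf u}$, with probability at least $2/3$, the output has error at most $w$ at level $\ell$ and at most $F$ false positives.*

*Then $F+1\ge n/(24w)$.*

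*Proof.* Draw $\mathbf u$ uniformly, let $y=\mathcal M(x^{\mathbf u})$, and put
$$p_i=\Pr[u_i\in S(y),\ \mathrm{FP}(y,x^{\mathbf u})\le F].$$
On the event in condition 3, each node of level $\ell$ receives at most $3w$ users, so $|S(y)|\ge n/(3w)$. All but $F$ of these leaves are true flows. Hence
$$\sum_ip_i\ge\frac23\Big(\frac n{3w}-F\Big).$$

Now fix $i$. Obtain $\mathbf u'$ by replacing $u_i$ with a uniform element of $R_i\setminus\{u_i\}$. Given $\mathbf u$ and $\mathbf u'$, apply condition 2 to the set of outputs that defines $p_i$. Each output in this set has at most $F+1$ false positives with respect to $x^{\mathbf u'}$, and $u_i$ is one of them. The vector $\mathbf u'$ is uniform, and given $\mathbf u'$ the leaf $u_i$ is uniform in $R_i\setminus\{u_i'\}$. Averaging, and renaming $\mathbf u'$ as $\mathbf u$, gives
$$p_i\le\frac{|R_i|}{|R_i|-1}\,\mathbb E\Big[\big|(S(y)\cap R_i)\setminus\{u_i\}\big|\cdot\mathbb 1\{\mathrm{FP}(y,x^{\mathbf u})\le F+1\}\Big]+\frac{\gamma_i}{9w}.$$
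The regions are disjoint, so $\sum_ip_i\le2(F+1)+n/(9w)$. The two bounds together give $n/(9w)\le\frac83(F+1)$. ∎

### 4.2 Proof of Theorem 2

Fix $\ell\ge1$ and let $w=\alpha_\ell$. We show that
$$F+1=\Omega\big(\min\{s_\ell,\Phi(\alpha_\ell)\}\big).\tag{4}$$

**The flows.** Let $K=2^{12}$. For each positive integer $i\le m_0/K$ define
$$k_i=\max\{k:m_k\ge Ki\},\qquad\gamma_i=\lceil\Gamma(k_i)/16\rceil,\qquad r_i=2^{\lfloor k_i/2\rfloor+7}.$$
Exactly $\lfloor m_k/K\rfloor$ indices have $k_i\ge k$. By (3), $\gamma_i\le w$ and
$$\sum_i\Gamma(k_i)=\sum_k\omega_k\lfloor m_k/K\rfloor\ge w\Phi(w)/K-w.$$
Keep the longest initial sequence $1,\dots,I$ whose total $n=\sum_{i\le I}\gamma_i$ is at most $s_\ell w/8$. Either all indices are kept or $n>s_\ell w/8-w$. In both cases
$$\frac nw\ge\frac{\min\{s_\ell,\Phi(w)\}}{16K}-1.\tag{5}$$
If $I=0$, this already gives (4), so assume $I\ge1$.

**The regions.** Starting at leaf 0, lay out consecutive intervals $R_I,R_{I-1},\dots,R_1$ with $|R_i|=r_i$. The smallest scales come first. Whenever the intervals placed since the last skip carry at least $w$ users, skip to the next multiple of $b^{T-\ell}$.

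There are at most $n/w\le s_\ell/8$ skips. They divide the regions into *runs*, each carrying fewer than $2w$ users. A node of level $\ell$ meets at most one run, so condition 1 of Lemma 2 holds.

**Sparsity.** Fix a level $j$ and put $L=b^{T-j}$. Call $R_i$ *large* if $2^{k_i}\ge L$, and *small* otherwise.

A large region has $Ki\le m_{k_i}\le s_j$. There are thus at most $s_j/K$ large regions, and each contains one non-empty leaf.

If $2^k<L$, at most $m_k/K\le s_jL2^{-k}/K$ regions have $k_i=k$. The small regions therefore have total length at most
$$\frac{s_jL}K\sum_{k\ge0}2^{7-k/2}\le\frac{s_jL}8.$$

- If $j\le\ell$, the skips have total length at most $s_\ell b^{T-\ell}/8\le s_jL/8$. The small regions then lie among the first $s_jL/4$ leaves.
- If $j>\ell$, every run starts at a multiple of $L$. There are at most $s_j/8+1$ runs, and the small regions form an initial segment of each.

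In both cases the small regions meet at most $s_j/4+1$ nodes of level $j$. The number of non-empty nodes is an integer at most $s_j/K+s_j/4+1<s_j+1$, so it is at most $s_j$. For $j=0$ there are no large regions, so the same calculation shows that all regions fit in the tree. Every $x^{\mathbf u}$ is therefore $\mathbf s$-sparse, and condition 3 holds.

**Privacy.** It remains to check condition 2. Write $k=k_i$ and $\gamma=\gamma_i$, and note that $\ln r_i\ge0.34k+4.5$.

Under (Z), we have $\gamma\ge1/(16\sqrt{\rho a})$. Since $C_0$, and hence $a$, is large,
$$\ln(9w/\gamma)\le\ln(144\cdot2^a\sqrt a)\le a.\tag{6}$$
By (2) and $\rho a\le1$,
$$\gamma\sqrt\rho\le\frac{k+1}{8\sqrt{k+a}}+\frac1{\sqrt a},\qquad\text{so}\qquad\rho\gamma^2+2\gamma\sqrt{\rho a}\le\frac9{32}(k+1)+4\le\ln r_i.$$
Group privacy and conversion give condition 2.

Under (D), inequality (2) gives $\varepsilon\gamma\le1+(1+\min\{k,\log(1/\delta)\})/16\le\ln r_i$. The additive term of group privacy is
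$$\gamma e^{\varepsilon\gamma}\delta\le3\gamma\delta^{0.9}\le3\gamma w^{-1.8}\le\gamma/(9w).$$

Lemma 2 and (5) now prove (4).

**Choosing the level.** Let $\ell\ge1$ be the first level with $\Phi(\alpha_\ell)\le s_\ell$; it exists by (3). Then (4) gives $\Phi(\alpha_\ell)=O(F+1)$. If $\ell=1$, then $s_{\ell-1}=1$. Otherwise $s_{\ell-1}<\Phi(\alpha_{\ell-1})$, and (4) at level $\ell-1$ gives $s_{\ell-1}=O(F+1)$. ∎

## 5 The `Sparsify` Algorithm

**Theorem 3 (Privacy and utility of `Sparsify`).** *Let $\rho\le1$ and $\alpha_1\sqrt\rho\ge C_0$. Suppose that a $\rho/2$-zCDP mechanism $\mathcal A$ returns a table that is $\boldsymbol\alpha/6$-close to its input with probability at least $5/6$. For each $\ell\in\{1,\dots,T\}$ there is a $\rho$-zCDP mechanism that is*
$$\big(\boldsymbol\alpha,\ O(s_{\ell-1}+\Phi(\alpha_\ell))\big)\text{-faithful on every profile }\mathbf s.$$
*The same holds for $(\varepsilon,\delta)$-DP if $\varepsilon\le1$, $0\le\delta\le1/2$, $\varepsilon\alpha_1\ge C_0$, and $\mathcal A$ is $(\varepsilon/2,\delta/2)$-DP.*

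The best choice of $\ell$ gives $O(F^*)$. If all levels have the same error, $\ell=1$ is always best, so one mechanism is optimal for all sparsity profiles at once.

The main step is to select a set of *candidate* leaves. Few candidates should be empty, and almost every set that carries $w$ users should contain one.

**Lemma 3 (Candidates).** *In the setting of Theorem 3, let $w\ge\alpha_1/6$. There is a $\rho/2$-zCDP (respectively $(\varepsilon/2,\delta/2)$-DP) procedure $\mathtt{Candidates}_w$ that outputs a set $\mathcal C$ of leaves. For every $\mathbf s$ and every $\mathbf s$-sparse $x$:*

1. *$\mathbb E|\mathcal C\setminus S(x)|=O(1+\Phi(w))$.*
2. *For any fixed family of disjoint sets $G\subseteq S(x)$ with $x(G)\ge w$, the expected number of sets with $G\cap\mathcal C=\emptyset$ is $O(1+\Phi(w))$.*

We call these sets *groups*, and we call a group *missed* if it contains no candidate. When needed, we pad the leaves with empty dummies up to a power of two and discard the dummies at the end.

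### 5.1 `Block`: Selection Inside an Interval

Let $B$ be a dyadic interval. For a set $U$, let $\kappa_B(U)$ be the number of dyadic subintervals of $B$ that meet $U$, counting $B$ and single leaves. The routine has parameters $\theta,t>0$ with $\theta t\ge1$.

> **Algorithm 1: $\mathtt{Block}(B,\theta,t)$**
> 1. Sample $U\subseteq B$ with probability proportional to $\exp(\theta x(U)-3\kappa_B(U))$.
> 2. Return each $u\in U$ for which $x_u+\mathrm{Lap}(1/\theta)\ge\ln(\theta t)/\theta$, using independent noise.

Changing one count by one changes the probabilities in each step by a factor of at most $e^\theta$. Moving one user therefore causes a privacy loss of at most $4\theta$, even when the routine runs on many disjoint intervals.

**Lemma 4.** *Run `Block` on each member of a fixed family $\mathcal B$ of disjoint dyadic intervals, and let $W=\sum_{B\in\mathcal B}(1+\kappa_B(S(x)))$. The expected number of empty leaves returned is at most $2W/(\theta t)$. Among fixed disjoint subsets of $S(x)$ that each have at least $2t$ users in $\bigcup\mathcal B$, the expected number missed is at most $7W/(\theta t)$.*

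*Proof.* Let $z_k$ be the sum of $4^{-\kappa_B(U)}$ over the non-empty subsets $U$ of a $k$-interval $B$. Then $z_0=1/4$ and $z_{k+1}=(2z_k+z_k^2)/4$, so $z_k\le1/4$. It follows that $\sum_{U\subseteq B}e^{-2\kappa_B(U)}\le2$.

Comparing the weight of $U$ with that of $S(x)\cap B$ gives
$$\Pr[U]\le\exp\big(-\theta x(B\setminus U)-3\kappa_B(U)+3\kappa_B(S(x))\big).$$
Hence $\mathbb E\exp(\theta x(B\setminus U)+\kappa_B(U))\le2e^{3\kappa_B(S(x))}$. Jensen's inequality and $|U|\le\kappa_B(U)$ give
$$\mathbb E\big[\theta x(B\setminus U)+|U|\big]\le3\kappa_B(S(x))+1.\tag{7}$$
An empty leaf of $U$ is returned with probability $1/(2\theta t)$. This proves the first claim.

By (7), step 1 drops at most $3W/\theta$ users in expectation. The expected number of subsets that lose more than $t$ users is thus at most $3W/(\theta t)$. Every other subset retains a part $G'$ with $x(G')\ge t$.

Put $\xi_u=e^{\theta x_u}/(\theta t)$. Step 2 rejects $u$ with probability $1-\xi_u/2$ if $\xi_u\le1$, and $1/(2\xi_u)$ otherwise. Both are at most $1/(1+\xi_u/2)$. The probability that all of $G'$ is rejected is therefore at most
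$$\frac2{\sum_{u\in G'}\xi_u}\le\frac{4\theta t}{\sum_{u\in G'}(\theta x_u)^2}\le\frac{4|G'|}{\theta t},$$
where the last step is Cauchy–Schwarz. The sizes $|G'|$ sum to at most $W$. ∎

**Proof of Lemma 3 for $(\varepsilon,\delta)$-DP.** Let $h=\min\{H,\lfloor\log(1/\delta)\rfloor\}\ge1$. If $h=H$, let $\mathcal B$ consist of the single $H$-interval. Otherwise let $\mathcal B$ be the $h$-intervals reported by an $(\varepsilon/4,\delta/2)$-DP stability histogram. Run `Block` on $\mathcal B$ with $\theta=\varepsilon/16$ and $t=w/4$. Privacy follows by composition.

The stability histogram loses in expectation at most its threshold plus its noise scale, which is $O(h/\varepsilon)$, per non-empty interval. Since $hN_h\le\sum_{k\le h}N_k$, inequality (1) bounds the expected total loss by $O(w\Phi(w))$. Thus $O(\Phi(w))$ groups lose more than $w/2$ users in expectation. Lemma 4 covers the other groups and the empty candidates, because $W\le2\sum_{k\le h}N_k=O(\varepsilon w\Phi(w))$. ∎

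### 5.2 `Test`: Many Scales for the Price of One

Under zCDP we prune the tree at a doubling sequence of scales. With Gaussian tests, the budget would have to be divided among these scales. We avoid this with tests whose privacy costs peak at different Rényi orders.

Let $\psi(\tau)=\tau^4$ for $\tau\ge1$, and $\psi(\tau)=e^{4(\tau-1)}$ for $\tau\le1$. Fix $\eta\in(0,1]$. For $L\ge1$, $\mathtt{Test}_L$ accepts a count $z\ge0$ with probability
$$\exp\big(-\psi(L^{1/4}-\eta L^{-1/4}z)\big).$$
It accepts zero with probability $e^{-L}$. Since $1-e^{-\psi}\le\psi$,
$$\Pr[\text{reject }z]\le\exp(-2\eta zL^{-1/4})\qquad\text{for }z\ge2\sqrt L/\eta.\tag{8}$$
Consequently,
$$z\Pr[\text{reject }z]\le2\sqrt L/\eta\qquad\text{for all }z\ge0.\tag{9}$$

**Lemma 5 (Privacy of `Test`).** *On two counts that differ by at most one, the outputs of $\mathtt{Test}_L$ satisfy, for every $\lambda>1$,*
$$D_\lambda=O(\lambda\eta^2)\cdot\min\Big\{\frac1{\sqrt L}+\frac{(\lambda\eta)^2}L,\ \frac{\sqrt L}{\lambda\eta}\Big\}.$$

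The proof is in Appendix A. Along a sequence $L,2L,4L,\dots$, use the second bound below $(\lambda\eta)^2$ and the first bound from there on. The resulting series are geometric, so the whole sequence of tests costs $O(\lambda\eta^2)$.

### 5.3 Candidates under zCDP

Let $c_0\le1$ be a small absolute constant, fixed before $C_0$. Put
$$A=w\sqrt\rho,\quad a=\log A,\quad h_0=\lfloor a/4\rfloor,\quad h_j=2^jh_0,\quad\eta=c_0\sqrt\rho,\quad p=2^{-h_0}.$$
Since $A\ge C_0/6$ is large, $a\le8h_0$. Let $J\ge0$ be the least index with $h_J\ge H$. We call the $h_0$-intervals *blocks*.

> **Algorithm 2: $\mathtt{Candidates}_w$ for zCDP**
> 1. Declare the single $h_J$-interval *alive*. For $j=J-1,\dots,0$, an $h_j$-interval is alive if it lies in an alive $h_{j+1}$-interval and $\mathtt{Test}_{h_j}$ accepts its count.
> 2. Apply $\mathtt{Test}_{2a}$ to every leaf of every alive block. Add the accepted leaves to $\mathcal C$.
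> 3. Select each alive block independently with probability $p$. Run `Block` on the selected blocks with $\theta=\eta\sqrt{h_0}$ and $t=pw/8$, and add its output to $\mathcal C$.

Step 3 spends a pure privacy budget of order $\sqrt{\rho a}$, which is more than zCDP allows on the whole table. It is affordable because each block is rarely selected. This is the source of the term $a$ in the weights $\omega_k$.

**Proof of Lemma 3 for zCDP.**

*Privacy.* Imagine performing every test, every selection and every selected call to `Block` regardless of which intervals are alive. The results for different tests and different blocks are independent, so their divergences add. Algorithm 2 is a post-processing of these results.

Moving one user changes at most two counts at each scale. By Lemma 5, all tests together cost $O(\lambda\eta^2)$.

In step 3 at most two blocks change. For each, the privacy loss is zero if the block is not selected, and at most $4\theta$ otherwise. Lemma 1 gives
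$$D_\lambda\le\min\{4\theta,\ 8\lambda p\theta^2e^{4\lambda\theta}\}.$$
If $4\lambda\theta\ge h_0/2$, the first term is at most $32\lambda\eta^2$. Otherwise the second is at most $8\lambda\eta^2h_0(\sqrt e/2)^{h_0}=O(\lambda\eta^2)$. The procedure is therefore $\rho/2$-zCDP when $c_0$ is small enough.

*Accounting.* Define
$$\Psi=\frac1A\sum_{k=0}^{h_J}\frac{N_k}{\sqrt{k+a}}.$$
By (1), the terms with $k\le H$ contribute at most $3\Phi(w)$. If $J\ge1$, then $h_J<2H$ and the terms are non-increasing, so the rest contribute no more. If $J=0$, the rest contribute at most $h_0/A\le1$. Hence $\Psi=O(1+\Phi(w))$.

The ranges $(h_j/2,h_j]$ are disjoint. Each contains at least $h_j/2$ integers $k$, and these satisfy $N_k\ge N_{h_j}$ and $k+a\le9h_j$. This gives the first inequality below, and the other two are immediate:
$$\sum_{j=0}^JN_{h_j}\sqrt{h_j}\le6A\Psi,\qquad\sum_{k\le h_0}N_k\le3\sqrt{h_0}\,A\Psi,\qquad N_0\le\sqrt a\,A\Psi.\tag{10}$$

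*Empty candidates.* An alive $h_{j+1}$-interval contains $2^{h_j}$ intervals of the next scale. Each empty one is accepted with probability $e^{-h_j}$. Let $Y_j$ be the number of alive $h_j$-intervals. Then $\mathbb EY_j\le N_{h_j}+\mathbb EY_{j+1}$, and $Y_J=N_{h_J}=1$. By (10), $\mathbb EY_0\le6A\Psi$.

Step 2 therefore returns at most $6A\Psi\cdot2^{h_0}e^{-2a}\le6\Psi$ empty leaves in expectation. For the blocks selected in step 3, the quantity $W$ of Lemma 4 satisfies
$$\mathbb EW\le p\Big(\mathbb EY_0+\sum_{k\le h_0}N_k\Big)\le9p\sqrt{h_0}\,A\Psi.$$
Also $\theta t=c_0p\sqrt{h_0}A/8$, which is at least 1 because $p\ge A^{-1/4}$. Hence
$$\mathbb EW/(\theta t)=O(\Psi).\tag{11}$$
Applying Lemma 4 conditionally on the selected blocks proves part 1.

*Missed groups.* By (9) and (10), the expected number of users outside alive blocks is at most
$$\sum_{j<J}N_{h_j}\cdot2\sqrt{h_j}/\eta=O(w\Psi).$$
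So $O(\Psi)$ groups, in expectation, have fewer than $w/2$ users in alive blocks. Condition on step 1 and consider the other groups. Call a leaf *big* if $x_u\ge A^{1/8}/\sqrt\rho$.

Suppose first that a group has a big leaf in an alive block. By (8), step 2 rejects this leaf with probability at most $\exp(-2c_0A^{1/8}(2a)^{-1/4})\le A^{-2}$. Such groups contribute at most $N_0A^{-2}=O(\Psi)$ misses.

Each remaining group has at least $A^{7/8}/2$ non-empty leaves, so there are at most $2N_0A^{-7/8}$ of them. It also has at most $A^{3/8}/\sqrt\rho$ users in any alive block. Its number of users in selected blocks thus has mean $\mu\ge pw/2$ and variance at most $\mu A^{3/8}/\sqrt\rho$. By Chebyshev's inequality, this number is below $pw/4=2t$ with probability at most
$$\frac{4A^{3/8}}{\mu\sqrt\rho}\le8A^{-3/8}.$$
These events contribute at most $16N_0A^{-5/4}=O(\Psi)$ misses, by (10). All other groups have at least $2t$ users in selected blocks. Lemma 4 and (11) bound their expected misses by $O(\Psi)$. ∎

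### 5.4 From Candidates to a Table

> **Algorithm 3: $\mathtt{Sparsify}(\mathcal A,\boldsymbol\alpha,\ell)$**
> 1. Let $z=\mathcal A(x)$.
> 2. Let $\mathcal C=\mathtt{Candidates}_w(x)$ with $w=\alpha_\ell/6$.
> 3. Among the tables that are $5\boldsymbol\alpha/6$-close to $z$, return a table $y$ that minimizes $|S(y)\setminus\mathcal C|$.

Step 3 is always feasible, since $z$ qualifies. It can be solved by dynamic programming over pairs of a node and its value, in time polynomial in $N$ and $n$.

**Proof of Theorem 3.** Privacy follows by composition.

For utility, we form groups from the true table. They are used only in the analysis. Inside each non-empty node of level $\ell-1$, make every leaf with $x_u\ge w$ a group by itself. Scan the other non-empty leaves from left to right, and close a group as soon as it has $w$ users. The scanned groups have fewer than $2w$ users each. At most $s_{\ell-1}$ incomplete groups remain.

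Obtain $x'$ by moving all users of each group to one of its leaves, choosing a candidate when there is one. Counts at levels $0,\dots,\ell-1$ do not change. The scanned groups span disjoint intervals, so any other node splits at most two of them. Its count changes by at most $4w$. As the error profile is non-decreasing, $x'$ is $4\boldsymbol\alpha/6$-close to $x$.

With probability at least $5/6$, $z$ is $\boldsymbol\alpha/6$-close to $x$. Then $y$ is $\boldsymbol\alpha$-close to $x$, and $x'$ is feasible in step 3. Therefore
$$\mathrm{FP}(y,x)\le|\mathcal C\setminus S(x)|+|S(x')\setminus\mathcal C|\le|\mathcal C\setminus S(x)|+s_{\ell-1}+\#\{\text{missed complete groups}\}.$$
By Lemma 3 and Markov's inequality, the right side is $O(s_{\ell-1}+\Phi(w))$ with probability at least $5/6$. Finally, $\Phi(\alpha_\ell/6)=O(\Phi(\alpha_\ell))$. ∎

We can take $\mathcal A$ to be `InfTDA`. Its utility theorem [1] bounds the error at level $\ell$ by $O(\sqrt{\ell^3T\log(b\ell/\beta)/\rho})$ with probability $1-\beta$. Use $\beta=1/(12\ell^2)$ at level $\ell$. By (2), $\Phi(w)=O(s_T\sqrt{H/\rho}/w)$, which gives the following.

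**Corollary 1.** *For $\rho\le1$ and any level $j\ge1$, there is a $\rho$-zCDP mechanism that, with probability at least $2/3$, has error $O(\sqrt{\ell^3T\log(b\ell)/\rho})$ at every level $\ell$ and $O(s_{j-1}+s_T/j^{3/2})$ false positives on every $\mathbf s$-sparse table.*

## 6 False Positives of `InfTDA`

`InfTDA` releases $n$ at the root. At a node with released value $c$, it adds independent $\mathcal N_{\mathbb Z}(0,T/\rho)$ noise to the counts of the children. It then releases a non-negative integer vector with sum $c$ that is closest to the noisy vector in Chebyshev distance. We allow any rule for choosing among the minimizers, provided it does not see the noise of later levels.

**Theorem 4 (No tie-breaking rule suffices).** *Let $\rho\le T$ and $\bar\sigma=\lceil\sqrt{T/\rho}\rceil$. Suppose that all $n\ge2\bar\sigma$ users are at one leaf. There is $\pi_b>0$, depending only on $b$, such that `InfTDA` outputs at least $\min\{\bar\sigma,\pi_bT\}/2$ false positives with probability at least $1-e^{-\pi_bT/8}$.*

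There is at most one true positive, so for fixed $b$ and $\rho$ the false discovery rate tends to 100%. On the same table, Corollary 1 with $j=1$ gives $O(1)$ false positives.

*Proof.* The noise takes each integer value in $[-5\bar\sigma,5\bar\sigma]$ with probability at least $\nu/\bar\sigma$, for an absolute constant $\nu\in(0,1)$.

At a given level, let $f$ be the number of empty nodes with a positive released value, and let $g$ be the sum of these values. By consistency, $f$ never decreases. Put $\pi_b=1-e^{-\nu^b/2}$. We show that, whatever the past, $f$ increases at the next level with probability at least $\pi_b$ as long as $f\le\bar\sigma/2$. A Chernoff bound then proves the theorem.

*Case $g<\bar\sigma$.* The non-empty node has released value $n-g$. List its non-empty child first, so that the noisy vector is $(n+Z_1,Z_2,\dots,Z_b)$. With probability at least $\nu^b$, we have $4\bar\sigma\le Z_2\le5\bar\sigma$ and $|Z_i|\le\bar\sigma$ for $i\ne2$.

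On this event, the feasible vector $(n-g-\bar\sigma,\bar\sigma,0,\dots,0)$ is at distance $Z_2-\bar\sigma$. Every minimizer must then give at least $\bar\sigma$ users to the second child, which is a new false positive.

*Case $g\ge\bar\sigma$.* Take an empty node with released value $c\ge1$, and let $c'=\min\{c,\bar\sigma\}$. With probability at least $\nu^b(c'-1)/\bar\sigma$, the noise of its children satisfies
$$3\bar\sigma\le Z_1\le4\bar\sigma,\qquad0\le Z_1-Z_2\le c'-2,\qquad|Z_i|\le\bar\sigma\ \ (i\ge3).$$
On this event, any vector that gives all $c$ users to one child is at distance at least $\Delta=\max\{Z_2,c-Z_1\}$.

Consider instead $y_2=\lfloor(c-Z_1+Z_2)/2\rfloor\ge1$ and $y_1=c-y_2$, with zeros elsewhere. The differences $y_2-Z_2$ and $y_1-Z_1$ are the floor and the ceiling of $(c-Z_1-Z_2)/2$. Both lie between $1-Z_2$ and $\max\{0,c-Z_1-Z_2\}$. The other coordinates differ by at most $\bar\sigma<Z_2$. This vector is at distance less than $\Delta$, so every minimizer has at least two positive entries.

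The noise vectors of different nodes are independent, and $\sum(c'-1)\ge\bar\sigma-f\ge\bar\sigma/2$. Some false positive therefore splits with probability at least $1-e^{-\nu^b/2}$. ∎

A different objective function cannot reach the optimum either, because part of the loss lies in the measurements.

**Proposition 1 (No post-processing suffices).** *Let $b=2$, $T\ge16$ and $s_\ell=2^\ell$. Let all $\alpha_\ell$ equal $w$, and assume (Z). Suppose that a mechanism is a post-processing of $n$ and of all node counts with independent $\mathcal N_{\mathbb Z}(0,T/\rho)$ noise. If it is $(\boldsymbol\alpha,F)$-faithful on $\mathbf s$, then $F+1=\Omega(\sqrt T\,\Phi(w))$.*

*Proof.* Apply Lemma 2 at level $T$, with the $N/2$ pairs of sibling leaves as regions. Give each the flow
$$\gamma=\Big\lfloor\tfrac14\sqrt{T/(\rho a)}\Big\rfloor\ge\tfrac18\sqrt{T/(\rho a)}.$$
Condition 1 holds because $\gamma\le w$. Moving a flow within its pair changes only two measured counts, so $D_\lambda\le\lambda\gamma^2\rho/T\le\lambda/(16a)$. As in (6), $\ln(9w/\gamma)\le a$. Conversion then gives condition 2, since $\frac1{16a}+\frac12<\ln2$.

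Thus $F+1\ge N\gamma/(48w)$, whereas $\Phi(w)\le2N/(w\sqrt{\rho a})$. ∎

## 7 Conclusion and Future Directions

Under (Z) or (D), and for errors that are attainable with constant slack, the optimal number of false positives is $\Theta(F^*(\mathbf s,\boldsymbol\alpha))$. It is governed by the mass that privacy can hide at each scale, divided by the allowed error. Reaching it requires both a different optimization step and different measurements from those of `InfTDA`.

Three questions remain open. The first is the joint trade-off with false negatives. The second is a matching lower bound for irregular hierarchies. The third is the optimum when accuracy is required for all pairs of origin and destination levels, which no longer form a tree.

## References

[1] F. Boninsegna, F. Silvestri. Differentially private release of hierarchical origin/destination data with a TopDown approach. PETS 2025. arXiv:2412.09256.

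[2] F. Boninsegna. InfTDA: A simple TopDown mechanism for hierarchical differentially private counting queries. arXiv:2505.05347.

[3] J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown algorithm. Harvard Data Science Review, 2022.

[4] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. arXiv:2212.11967.

[5] C. J. Lebeda, R. Pagh, S. Sejer. Improved consistent release of hierarchical counts. arXiv:2612.28307.

[6] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. NeurIPS 2021.

[7] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[8] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. JMLR, 2019.

[9] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PETS 2022.

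[10] V. Balcer, S. Vadhan. Differential privacy on finite computers. arXiv:1709.05396.

[11] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[12] J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. SIGMOD 2016.

[13] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[14] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[15] C. J. Lebeda, H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[17] D. Donoho. CART and best-ortho-basis: A connection. Annals of Statistics, 1997.

[18] A. Ganesh, J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. arXiv:2010.01457.

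[19] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.

[20] E. Cohen, G. Cormode, N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146.

[21] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[22] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.

## A Additional Proofs

**Proof of Lemma 1.** The first bound follows from $e^{(\lambda-1)D_\lambda}=\mathbb E_Pe^{(\lambda-1)\Lambda}$. For the second, use $\ln y\le y-1$ and $\mathbb E_Qe^\Lambda=1$:
$$(\lambda-1)D_\lambda=\ln\mathbb E_Qe^{\lambda\Lambda}\le\mathbb E_Q\big[e^{\lambda\Lambda}-1-\lambda(e^\Lambda-1)\big]=\lambda\,\mathbb E_Q\int_0^\Lambda(e^{\lambda u}-e^u)\,du.$$
Now apply $|e^{\lambda u}-e^u|\le(\lambda-1)|u|e^{\lambda|u|}$. ∎

**Proof of Lemma 5.** Put $d=\eta L^{-1/4}\le1$. The two arguments $\tau,\tau'$ of $\psi$ are at most $L^{1/4}$ and differ by at most $d$. Let $M=\max\{1,\min\{\tau,\tau'\}\}$, so that $\max\{1,\tau,\tau'\}\le2M$. Both distributions accept with probability at most $e^{1-M^4}$.

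The function $\psi$ is continuously differentiable, with $\psi'(\tau)\le4\max\{1,\tau\}^3$ and $\psi'\le4\psi$. The derivative of $\ln(1-e^{-\psi})$ is thus $\psi'/(e^\psi-1)\le4$. Hence
$$|\Lambda|\le\min\{32dM^3,\ 4dL^{3/4}\}\ \text{ on acceptance},\qquad|\Lambda|\le4d\ \text{ on rejection}.$$
Lemma 1 gives $D_\lambda\le4dL^{3/4}=4\eta\sqrt L$, which is the second claimed bound. The first claimed bound is $D_\lambda=O(\lambda d^2+\lambda^3d^4)$, and we prove it in three cases.

*Case $M<64\lambda d$.* Here $D_\lambda\le\max|\Lambda|\le32dM^3=O(\lambda^3d^4)$.

*Case $M\ge64\lambda d$ and $\lambda d\le1$.* Here $32\lambda dM^3\le M^4/2$, so Lemma 1 gives
$$D_\lambda\le\frac{\lambda d^2}2\Big(16e^4+1024M^6e^{1-M^4/2}\Big)=O(\lambda d^2).$$

*Case $M\ge64\lambda d$ and $\lambda d>1$.* Again $32\lambda dM^3\le M^4/2$, and now $M\ge64$. Using $e^y-1\le ye^y$,
$$\begin{aligned}e^{(\lambda-1)D_\lambda}&\le e^{4(\lambda-1)d}+e^{1-M^4}\big(e^{32(\lambda-1)dM^3}-1\big)\\&\le e^{4(\lambda-1)d}+(\lambda-1)d\cdot32M^3e^{1-M^4/2}\ \le\ e^{5(\lambda-1)d}.\end{aligned}$$
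Thus $D_\lambda\le5d\le5\lambda d^2$. ∎
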